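# Nonlinear Instruments and the Limits of Root-$n$ Estimation of the Measurement Error Variance

Claude

*Autonomous unpublished manuscript*

Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004) showed that an instrument linear in the true predictor yields a root-$n$-consistent estimator of the measurement error variance, even when the regression function is nonparametric. We ask whether the instrument can be nonparametric too. With independent errors of unrestricted distribution, an arbitrarily small analytic departure from linearity can destroy identifiability. We then find the exact minimax rate in a regular class. The regression function and the instrument's mean have Hölder smoothness $\beta>1$ and slopes bounded away from zero and infinity. The predictor has sub-Gaussian tails and a bounded density that is bounded below on an interval. The three error distributions are unknown, with bounded fourth moments and characteristic functions no smaller than a constant times $\exp(-B|t|^\gamma)$, $0<\gamma\le2$. The minimax rate for the measurement error variance is $(\log n)^{-2\beta/\gamma}$, and no fixed number of further nonlinear instruments improves it. The rate for the regression function on the interval is $(\log n)^{-\beta/\gamma}$, the same as with a linear instrument and known error distributions. Polynomial rates for the variance remain impossible when the predictor and all errors are known to be normal.

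KEY WORDS: Deconvolution; Factor model; Identifiability; Instrumental variables; Measurement error; Minimax lower bound.

## 1. INTRODUCTION

### 1.1 Background and Problem Statement

Let $Y$ be a response, $X$ an unobserved predictor, $W=X+U$ its measured value, and $S$ an instrument. Carroll et al. (2004) left the regression $m$ of $Y$ on $X$ unspecified and took the regression of $S$ on $X$ to be linear. They identified $\sigma_u^2=\operatorname{var}(U)$ from moments, with no condition on the characteristic functions of the errors, and they estimated it at the root-$n$ rate. That rate is their reason for treating $\sigma_u^2$ as known in later calculations.

The two regressions are thus treated very differently. In their arsenic study, cancer risk may depend on log concentration in water in any way, but log concentration in toenails must depend on it linearly. One might hope that enough smoothness could replace linearity, as it does in many semiparametric problems.

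We show that it cannot when errors as smooth as the normal are allowed. For the class in Section 2.3, in which both regressions are monotone with smoothness $\beta$ and the errors may be supersmooth of order $\gamma\le 2$, the minimax risks have the following orders.

| Instrument | Risk for $\sigma_u^2$ | Risk for $m$ |
|---|---|---|
| Linear | $O(n^{-1/2})$ | $(\log n)^{-\beta/\gamma}$ |
| Nonparametric | $(\log n)^{-2\beta/\gamma}$ | $(\log n)^{-\beta/\gamma}$ |

The upper left entry comes from Carroll et al. The second row is our main result. The lower bound for $\sigma_u^2$ hides part of the measurement error in a rapid oscillation of the scale of $X$. The upper bounds take more work, because none of the three error distributions is known and no measurement is replicated.

### 1.2 Outline

Section 2 gives the model, reviews earlier work, and presents the example in which identifiability fails. Section 3 gives the minimax rates, an estimator attaining them, and a lower bound for the normal structural model. Section 4 is a summary. The longer proofs are in the Appendix.

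## 2. MODEL AND IDENTIFIABILITY

### 2.1 Introduction

We observe $n$ independent copies of $(W,S,Y)$.

**Assumption 1.** The variables $X,U,\nu,\epsilon$ are mutually independent, the last three have mean zero, and
$$W=X+U,\qquad S=h(X)+\nu,\qquad Y=m(X)+\epsilon. \tag{1}$$

If $h$ is linear and $\operatorname{cov}(Y,S)\ne0$, then
$$\sigma_u^2=\operatorname{var}(W)-\operatorname{cov}(W,S)\operatorname{cov}(W,Y)/\operatorname{cov}(Y,S). \tag{2}$$
Carroll et al. used the sample version of (2), and used higher moments when the denominator vanishes. For general $h$, model (1) is a nonparametric version of the factor model of Yalcin and Amemiya (2001).

Most earlier work on such models concerns identification. Hu and Schennach (2008) treated three conditionally independent measurements under injectivity conditions. Their root-$n$ theory for finite-dimensional parameters requires further regularity conditions on a sieve likelihood. Schennach and Hu (2013) showed that two measurements suffice, apart from an exceptional family, under conditions that include nonvanishing characteristic functions. Evdokimov and Zeleneev (2024) allowed general instruments and obtained approximate identification for small errors.

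Gassiat, Le Corff, and Lehéricy (2022; erratum 2025) identified a multivariate signal observed in unknown noise with independent blocks. Capitao-Miniconi, Gassiat, and Lehéricy (2023) studied estimation of its support. Both papers require tails lighter than normal. We adapt an argument about zeros from the first, but use no rate result from either.

When the distribution of $U$ is known, Fan and Truong (1993) found the rate $(\log n)^{-\beta/\gamma}$ for $m$. Delaigle and Hall (2011) estimated the variance of the response error in errors-in-variables regression. Our $\sigma_u^2$ is such a variance in the regression of $W$ on $h(X)$, but here the distribution of the covariate error $\nu$ is neither known nor available from replicates. Butucea and Matias (2005) obtained logarithmic rates for the scale of a noise of known shape from a single measurement. We know of no earlier matching upper and lower bounds for $\sigma_u^2$ in (1) with both functions and all error distributions unknown.

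### 2.2 Failure of Identifiability

Let $X_0,E_1,E_2,E_3,\Theta$ be independent, with the $E_j$ centered and $\Theta$ uniform on $[0,1)$. Put $O=(X_0+E_1,X_0+E_2,X_0+E_3)$. Let $q\not\equiv0$ be a smooth function of period 1 and mean zero, and set
$$G(x)=x+\delta q(\omega x),\qquad \delta\omega\|q'\|_\infty\le1/2 .$$
Consider two models, both with $\nu=E_2$ and $\epsilon=E_3$.

- **Model A:** $X=X_0$, $\;h(x)=m(x)=x$, and $U=E_1+\delta q(\Theta)$.
- **Model B:** $X=G(X_0)$, $\;h=m=G^{-1}$, and $U=E_1$.

Both satisfy Assumption 1, and their values of $\sigma_u^2$ differ by $\delta^2\int_0^1q^2$. The observed vectors are, respectively,
$$O+(\delta q(\Theta),0,0)\qquad\text{and}\qquad O+(\delta q(\omega X_0),0,0). \tag{3}$$

**Theorem 1.** For every $\tau>0$ and integer $K\geq 1$, there are two models satisfying Assumption 1, with all moments finite, that have the same distribution of $(W,S,Y)$ and different values of $\sigma_u^2$. In the first, $h(x)=m(x)=x$. In the second, $h=m$ is real analytic and strictly increasing, and $h(x)-x$ and its first $K$ derivatives are bounded by $\tau$.

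*Proof.* Give $X_0$ and the $E_j$ a common density proportional to the square of a real even Schwartz function whose Fourier transform is supported in $[-1/2,1/2]$. Their characteristic function $\psi$ vanishes outside $[-1,1]$. Since $2\pi>4$, for every integer $k\ne0$ and every $t$,
$$E\exp(it^TO+2\pi ikX_0)=\psi(t_1+t_2+t_3+2\pi k)\,\psi(t_1)\psi(t_2)\psi(t_3)=0 .$$
Hence the fractional part of $X_0$ is uniform and independent of $O$. With $\omega=1$, the vectors in (3) have the same distribution. Take $q(x)=\sin(2\pi x)$ and $\delta$ small. ∎

Thus linearity cannot be dropped from Theorem 2 of Carroll et al., and its failure need not be testable. Exchanging noise for an oscillating mean is a known device in variance estimation with observed predictors (Wang, Brown, Cai, and Levine 2008; Shen, Gao, Witten, and Han 2020). Here the oscillation is a change of the latent scale. It leaves $(S,Y)$ untouched and keeps both regressions monotone.

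### 2.3 A Regular Class of Models

Theorem 1 uses characteristic functions that vanish, and we now exclude these. Fix $\beta>1$, $0<\gamma\le2$, and $B\ge1$. Let $d$ be the largest integer strictly less than $\beta$, and let $I=[-1,1]$.

**Assumption 2.**

(a) $X$ has a density $f\le B$ with $f\ge1/B$ on $I$, and $E\exp(X^2/B)\le B$.

(b) Each $g\in\{h,m\}$ satisfies $|g(0)|\le B$ and, on the whole line,
$$|g'|\ge1/B,\qquad |g^{(k)}|\le B\ \ (1\le k\le d),\qquad |g^{(d)}(x)-g^{(d)}(y)|\le B|x-y|^{\beta-d}.$$

(c) Each of $U,\nu,\epsilon$ has fourth moment at most $B$ and a characteristic function of modulus at least $B^{-1}\exp(-B|t|^\gamma)$.

Let $\mathcal P=\mathcal P(\beta,\gamma,B)$ be the class of models satisfying Assumptions 1 and 2. A normal predictor is allowed, and so are normal errors when $\gamma=2$. The errors need not be symmetric or have a common distribution.

## 3. ESTIMATING $\sigma_u^2$ AND THE REGRESSION FUNCTION

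### 3.1 Main Result

**Theorem 2.** For every $\beta>1$, $0<\gamma\le2$, and $B\ge B_0(\beta,\gamma)$, as $n\to\infty$,
$$\inf_{\hat\sigma_u^2}\sup_{\mathcal P}E|\hat\sigma_u^2-\sigma_u^2|\asymp(\log n)^{-2\beta/\gamma} \tag{4}$$
and
$$\inf_{\hat m}\sup_{\mathcal P}E\sup_{x\in I}|\hat m(x)-m(x)|\asymp(\log n)^{-\beta/\gamma}. \tag{5}$$
The rate (4) is unchanged if any fixed number of instruments is observed, each satisfying the conditions on $S$ and having its own independent error. The lower bound in (5) holds even if $h(x)=x$ and the distributions of $X,U,\nu,\epsilon$ are known.

The lower bounds are proved in Appendix A.2 and the upper bounds in Section 3.2. We add four comments.

1. When $h$ is linear, $\operatorname{cov}(Y,S)$ is bounded away from zero on $\mathcal P$. The sample version of (2), truncated to $[0,B]$, then has risk $O(n^{-1/2})$ uniformly. By symmetry the same holds when $m$ is linear. The loss in (4) arises only when both functions are nonparametric.

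2. The lower bound in (4) compares an exactly linear model with one whose functions tend to linear ones. When $\gamma=2$, both models have the same normal distributions for $\nu$ and $\epsilon$.

3. The lower bounds extend to every larger class, including classes with nonmonotone $m$. Monotonicity is used for the upper bounds.

4. A bounded predictor does not restore polynomial rates for $\sigma_u^2$; see the end of Appendix A.2.

### 3.2 An Estimator Attaining the Rates

Let $\varphi$ be the characteristic function of $(W,S,Y)$. A tilde marks quantities belonging to a second model. The upper bounds follow from a deterministic result, proved in Appendix A.3.

**Theorem 3.** There are constants $A,T_0,C$, depending only on $(\beta,\gamma,B)$, with the following property. If $T\ge T_0$ and two models in $\mathcal P$ satisfy
$$\|\varphi-\tilde\varphi\|_{L^2([-2T,2T]^3)}\le\exp(-AT^\gamma), \tag{6}$$
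then
$$|\sigma_u^2-\tilde\sigma_u^2|\le CT^{-2\beta},\qquad \sup_I\big(|m-\tilde m|+|h-\tilde h|\big)\le CT^{-\beta}.$$

The idea is to localize (2). With linear functions, $\sigma_u^2$ is the mean of a product of two residuals, one comparing $W$ with $S$ and one comparing $W$ with $Y$. Near a point, we replace the linear functions by Taylor polynomials. Each residual then has approximation error $T^{-\beta}$, and their product has error $T^{-2\beta}$.

To localize, however, we must control the unknown error distributions. We therefore multiply the product by a function that oscillates twice as fast in one coordinate as in the other two. Control of two error distributions up to frequency $R$ then gives control of the third up to $3R/2$, and the discrepancy is squared in the process. Repeating this step reaches frequency $T$. The scheme resembles the iterations over scales used in elliptic regularity theory.

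*Proof of the upper bounds in Theorem 2.* Let $\|\cdot\|$ be the $L^2$ norm on $[-n^{1/12},n^{1/12}]^3$, and let $\varphi_n$ be the empirical characteristic function. Fix a sequence of models in $\mathcal P$ whose characteristic functions are dense in those of $\mathcal P$. Select the first whose distance from $\varphi_n$ is within $1/n$ of the infimum, and report its $\sigma_u^2$ and $m$.

The selected model satisfies $\|\hat\varphi-\varphi\|\le2\|\varphi_n-\varphi\|+1/n$, and $E\|\varphi_n-\varphi\|^2\le8n^{-3/4}$. Hence $\|\hat\varphi-\varphi\|\le n^{-1/4}$ except with probability $O(n^{-1/4})$. Apply Theorem 3 with $T=\{(\log n)/(4A)\}^{1/\gamma}$. Both losses are bounded on $\mathcal P$, so the exceptional event is negligible. ∎

This estimator uses $(\beta,\gamma,B)$, and we make no claim that it can be computed efficiently.

### 3.3 The Normal Structural Model

In Model A, the error $U$ is not exactly normal. The Bayesian analysis of Carroll et al. for a continuous response takes $X$ and all three errors to be normal. These assumptions do not compensate for a nonlinear instrument.

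**Theorem 4.** Let $\beta>1$ and let $B$ be sufficiently large. Let $\mathcal N$ consist of the models in $\mathcal P(\beta,2,B)$ in which $X,U,\nu,\epsilon$ are centered normal variables with variances in $[1/2,2]$. Then, for some $c>0$ and all large $n$,
$$\inf_{\hat\sigma_u^2}\sup_{\mathcal N}E|\hat\sigma_u^2-\sigma_u^2|\ge c(\log n)^{-(2\beta+5)} .$$

The proof is in Appendix A.4. Theorem 2 supplies the upper bound $O\{(\log n)^{-\beta}\}$. The rate on $\mathcal N$ is therefore logarithmic, but we have not determined its exponent.

## 4. SUMMARY

Linearity of the instrument cannot be replaced by any finite degree of smoothness in the root-$n$ result of Carroll et al. Without conditions on the error distributions, even identifiability can fail. On $\mathcal P$, a nonlinear instrument leaves the optimal rate for $m$ unchanged and slows the rate for $\sigma_u^2$ to the square of that rate. Our results do not give exact rates for nonmonotone regressions, for classes containing only ordinary smooth errors, or for the fully normal model.

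## APPENDIX: PROOFS AND TECHNICAL DETAILS

Positive constants $c,C$ may change from line to line. They depend only on $(\beta,\gamma,B)$, the number of instruments, and fixed auxiliary functions. We write $\hat k(t)=\int e^{it^Ts}k(ds)$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. The *spectrum* of a function is the support of its distributional Fourier transform.

### A.1 An Averaging Lemma

Suppose that two distributions on $\mathbb R^p$, or on $\mathbb R^p\times[0,1)$, have bounded second moments, and that the difference of their Fourier transforms has $L^2$ norm $\Lambda$. Use the Cauchy–Schwarz and Plancherel relations on a ball of radius $L$, and Chebyshev's inequality outside it. Their total variation distance then satisfies
$$\mathrm{TV}\le C\inf_{L>0}\big(L^{p/2}\Lambda+L^{-2}\big)\le C\Lambda^{4/(p+4)}. \tag{A.1}$$

**Lemma A.1.** Let $O=\lambda X_0+(E_1,\dots,E_p)$, where $\lambda\in[0,2]^p$ and $X_0,E_1,\dots,E_p,\Theta$ are independent. Suppose that $X_0$ is centered normal with variance in $[1/2,1]$ and $\Theta$ is uniform on $[0,1)$. Suppose that the $E_j$ have bounded second moments and characteristic functions with $|\psi_j(t)|\le C\exp(-c|t|^\gamma)$. For $\omega\ge1$, the distributions of $(O,\ \omega X_0\bmod1)$ and $(O,\Theta)$ are within $C\exp(-c\omega^\gamma)$ in total variation.

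*Proof.* Let $\psi_0$ be the characteristic function of $X_0$. At $(t,k)\in\mathbb R^p\times\mathbb Z$, the difference of Fourier transforms is zero if $k=0$, and otherwise equals
$$\psi_0(\lambda^Tt+2\pi k\omega)\prod_j\psi_j(t_j). \tag{A.2}$$
Either $|\lambda^Tt+2\pi k\omega|\ge\pi|k|\omega$ or $|t|\ge c|k|\omega$. Since $\gamma\le2$, integrating the squared modulus and summing over $k$ gives $\Lambda\le C\exp(-c\omega^\gamma)$. Apply (A.1). ∎

### A.2 Proof of the Lower Bounds in Theorem 2

Let $X_0$ be standard normal, and give each $E_j$ the characteristic function
$$\psi(t)=\exp\{1-(1+t^2)^{\gamma/2}\}.$$
This defines a normal variance mixture, because $(1+s)^{\gamma/2}-1$ is a Bernstein function. It has all moments, is normal when $\gamma=2$, and satisfies $e^{-|t|^\gamma}\le\psi(t)\le e^{1-|t|^\gamma}$.

In Section 2.2, choose $q$ to vanish on $[1/4,1]$, and put
$$\omega=(C_1\log n)^{1/\gamma},\qquad\delta=\omega^{-\beta}.$$
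The variable $q(\Theta)$ equals zero with probability at least $3/4$. Its characteristic function therefore has modulus at least $1/2$, so Model A satisfies Assumption 2(c).

For large $n$ we have $1/2\le G'\le3/2$. The derivatives of $G$ through order $d$, and the Hölder constant of $G^{(d)}$, are bounded uniformly in $n$. The same is then true of $G^{-1}$. Also $|G(x)-x|\le1$. Both models thus belong to $\mathcal P$ when $B\ge B_0$.

By (3) and Lemma A.1, the distributions of one observation are within $n^{-2}$ in total variation if $C_1$ is large. The distributions of the sample are within $n^{-1}$. Le Cam's two-point inequality gives a risk of at least $c\delta^2$, as required in (4). For additional instruments, append coordinates $X_0+E_j$ to $O$, with the identity function in Model A and $G^{-1}$ in Model B. The argument is unchanged.

For (5), take $X=X_0$, $h(x)=x$, errors $E_1,E_2,E_3$, and
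$$m_\pm(x)=x\pm\delta\sin(2\pi\omega x).$$
This is the type of perturbation used by Fan and Truong (1993). By Lemma A.1 and the symmetry of $\sin(2\pi\Theta)$, both observed distributions are within $n^{-2}$ of that of $O+(0,0,\delta\sin 2\pi\Theta)$. Since $\sup_I|m_+-m_-|=2\delta$, the bound follows. ∎

*Bounded predictors.* Suppose instead that $X_0$ has a smooth, compactly supported density that is positive on a neighborhood of $I$. Then (A.2) has $L^2$ norm $O(\omega^{-K})$ for every $K$. Taking $\omega=n^a$ shows that, for $B$ large enough, the risk for $\sigma_u^2$ is at least $c\,n^{-2a\beta}$ for every $a>0$ and all large $n$.

In Models A and B, the characteristic functions of $(X,h(X),m(X))$ also differ by order $\delta^2$ near the origin. They too cannot be estimated at a uniform polynomial rate over this family. This should be compared with the nearly parametric bound stated in Proposition 2 of the arXiv version of Capitao-Miniconi et al. (2023). That bound relies on Gassiat et al. (2022), to which the 2025 erratum applies.

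### A.3 Proof of Theorem 3

Divide $S$ by $h'(0)$ and $Y$ by $m'(0)$ in both models. This replaces $B$ by a larger constant and changes $T$ and the norm in (6) by bounded factors. We may therefore assume that $h'(0)=m'(0)=1$ in the first model.

Let $\xi=(X,h(X),m(X))$ have distribution $\mu$ and characteristic function $\Phi$. Let $\psi_1,\psi_2,\psi_3$ be the characteristic functions of $U,\nu,\epsilon$, and put $a_j=\psi_j/\tilde\psi_j$. Each $a_j$ has four continuous derivatives, with $a_j(0)=1$ and $a_j'(0)=0$. Fix an even smooth function $\zeta$, equal to 1 on $[-1,1]$ and supported in $(-2,2)$.

#### A.3.1 Comparing the Two Models

Call a real signed measure $k$ *admissible for* $(j,R)$ if $|k|$ is finite with finite second moment and $\hat k=a_j-1$ on $(-R,R)$. The inverse transform of $\zeta(t/R)\{a_j(t)-1\}$ is one example. Define
$$\eta_j(R)=\inf_k\int(1+R^2s^2)\,|k|(ds),\qquad\eta(R)=\max_j\eta_j(R),$$
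where the infimum is over admissible $k$. These quantities are finite.

Every admissible $k$ annihilates the functions $1$ and $s$. For $j=1$ its second moment is $\sigma_u^2-\tilde\sigma_u^2$, so
$$|\sigma_u^2-\tilde\sigma_u^2|\le\eta(R)/R^2. \tag{A.3}$$
By the Hahn–Banach and Riesz theorems, the infimum is attained and
$$\eta_j(R)=\sup_\chi\int\chi\,dk . \tag{A.4}$$
Here $k$ is any admissible measure, and $\chi$ ranges over real Schwartz functions with spectrum in $(-R,R)$ and $|\chi(s)|\le1+R^2s^2$. To see this, extend the functional $\chi/(1+R^2s^2)\mapsto\int\chi\,dk$ to $C_0(\mathbb R)$ without increasing its norm.

Next define $\Xi$ by
$$\hat\Xi(t)=\{\tilde\varphi(t)-\varphi(t)\}\prod_j\frac{\zeta(t_j/T)}{\tilde\psi_j(t_j)} .$$
On $[-T,T]^3$ this equals $\tilde\Phi-\Phi\prod_ja_j$. Write $\varepsilon=\exp(-AT^\gamma)$. By (6), Assumption 2, and Plancherel's identity,
$$\|\Xi\|_2\le e^{CT^\gamma}\varepsilon,\qquad\big\||z|^4\Xi\big\|_2\le e^{CT^\gamma}.$$
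Split the next integral at $|z|=L=\varepsilon^{-1/4}$ and use the Cauchy–Schwarz inequality. For $A$ sufficiently large,
$$\int\langle z\rangle^2|\Xi(z)|\,dz\le e^{CT^\gamma}\big(L^{7/2}\varepsilon+L^{-1/2}\big)\le e^{-T^\gamma}. \tag{A.5}$$

Let $k_j$ be admissible for $(j,R_j)$, where $R_j\le T$. Let $F$ be continuous, of at most quadratic growth, with spectrum in the open box $\prod_j(-R_j,R_j)$. With $\delta_0$ the unit mass at zero,
$$\int F\,d\tilde\mu=\int F\,d\Big\{\mu*\bigotimes_j(\delta_0+k_j)\Big\}+\int F\,\Xi\,dz. \tag{A.6}$$
Indeed, the measures on the two sides have the same Fourier transform on the box. Also $F=F*\kappa$ for a Schwartz function $\kappa$ with spectrum in the box. Fubini's theorem then gives (A.6).

#### A.3.2 Fixed Frequencies

**Lemma A.2.** For fixed $R$, we have $\eta(R)\to0$ as $T\to\infty$, uniformly over pairs of models satisfying (6).

*Proof.* Consider any sequence of such pairs with $T\to\infty$. Along a subsequence, the distributions of the predictors and errors converge weakly, and the regression and instrument functions converge locally uniformly. The error characteristic functions converge locally in $C^3$, because their fourth derivatives are bounded.

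The two limit models satisfy Assumptions 1, 2(a), and 2(c), have bi-Lipschitz functions, and give the same observed distribution. It suffices to show that $a_j\equiv1$ for this pair. Along the subsequence, $\zeta(t/R)\{a_j(t)-1\}$ will then tend to zero in the Sobolev space $H^3$. By the Cauchy–Schwarz inequality, this implies $\eta(R)\to0$.

For the limit pair, $\tilde\Phi=\Phi\prod_ja_j$ on $\mathbb R^3$. The functions $\Phi,\tilde\Phi$ and their marginals $\Phi_j,\tilde\Phi_j$ are entire of order at most 2. Thus $a_j=\tilde\Phi_j/\Phi_j$ extends meromorphically.

Following Gassiat et al. (2022), we exclude zeros and poles. Fix $z\in\mathbb C$. Since $h$ is injective, $t\mapsto\Phi(z,t,0)$ is the transform of a nonzero measure. It is entire, so its zeros are isolated, and the same holds for $\tilde\Phi$. Choose a real $t$ at which neither vanishes. The meromorphic identity
$$\tilde\Phi(\cdot,t,0)=a_1(\cdot)\,a_2(t)\,\Phi(\cdot,t,0)$$
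shows that $z$ is neither a zero nor a pole of $a_1$. The same argument applies to $a_2$ and $a_3$.

Hadamard's factorization theorem now gives $a_j(t)=\exp(-v_jt^2/2)$, where $v_j$ is the difference of the two error variances. Suppose that $v_i>0$ and $v_j\ge0$ for some $j\ne i$. Then $(\tilde\xi_i,\tilde\xi_j)$ is distributed as $(\xi_i,\xi_j)$ plus independent normal errors with variances $v_i,v_j$. Since $\xi_j$ has a density, this vector has a density in the plane. That is impossible, because it lies on a graph.

Hence one positive $v_i$ forces the other two to be negative. Exchanging the models shows that two negative values are also impossible. So no $v_j$ is positive and, by symmetry, none is negative. ∎

#### A.3.3 Local Coordinates

For each pair $j\ne b$, the coordinate $\xi_j$ is a function of $\xi_b$ satisfying Assumption 2(b) with a larger constant. Fix $x\in I$ and $1\le R\le T$, and put
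$$y=R\{z-(x,h(x),m(x))\},\qquad r=R^{1-\beta}.$$
Let $M$ and $\tilde M$ be $R$ times the images of $\mu$ and $\tilde\mu$ under this map. Every coordinate has density at most $C$ under both measures. Under $M$, every coordinate also has density at least $c$ on $[0,c]$ or on $[-c,0]$, and $|y|\le C|y_b|$ for each $b$.

Taylor's theorem gives polynomials $Q_{jb}$ and $P_{jb}$ of degree at most $d$ such that
$$\begin{aligned}
y_j&=Q_{jb}(y_b)+O(r|y_b|^\beta)&&\text{under }M,\\
y_j&=Q_{jb}(y_b)+P_{jb}(y_b)+O(r|y_b|^\beta)&&\text{under }\tilde M.
\end{aligned} \tag{A.7}$$
The remainder bounds hold for all $y_b$, and the coefficients of $Q_{jb}$ are bounded. Write $\|P\|$ for the largest absolute coefficient of $P$. Note that
$$P_{21}(0)=R\{\tilde h(x)-h(x)\},\qquad P_{31}(0)=R\{\tilde m(x)-m(x)\}. \tag{A.8}$$

Rescale the measures $k_j$ by $s\mapsto Rs$, keeping their names, and put $\|k_j\|=\int\langle s\rangle^2|k_j|(ds)$. Suppose that $F$ has spectrum in $\prod_j(-R_j/R,R_j/R)$ and that, for some $b$,
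$$|F(y)|\le D\langle y\rangle^2\langle y_b\rangle^{-4}. \tag{A.9}$$
Since $R^3e^{-T^\gamma}\le Cr^2$, equations (A.5) and (A.6) give
$$\int F\,d\tilde M-\int F\,dM=\sum_{\emptyset\ne J\subset\{1,2,3\}}L_J+O(Dr^2), \tag{A.10}$$
where
$$L_J=\iint F(y+s)\,M(dy)\prod_{j\in J}k_j(ds_j),\qquad s_j=0\ \text{ for }j\notin J .$$
Under $M$ we have $\langle y+s\rangle\le C\langle y_b+s_b\rangle\langle s\rangle$. Hence $|F(y+s)|\le CD\langle s\rangle^2\langle y_b+s_b\rangle^{-2}$, and
$$|L_J|\le CD\prod_{j\in J}\|k_j\|. \tag{A.11}$$

Finally, fix a nonnegative Schwartz function $w$ that is positive on $[-1,1]$ and has spectrum in $[-1/8,1/8]$.

#### A.3.4 Increasing the Frequency

**Lemma A.3.** There are constants $c_0\in(0,1]$, $R_*$, and $C_*$ such that the following hold whenever $R_*\le R\le T$ and $\eta=\eta(R)\le c_0$.

(i) For every $x\in I$ and $j\ne b$, $\ \|P_{jb}\|\le C_*(\eta+r)$.

(ii) If $3R/2\le T$, then $\eta(3R/2)\le C_*(\eta+r)^2$.

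*Proof of (i).* Choose each $k_j$ to attain $\eta_j(R)$. With $P=P_{jb}$, put
$$F_0=w(y_b)P(y_b)^2,\qquad F_1=w(y_b)P(y_b)\{y_j-Q_{jb}(y_b)\}.$$
These functions have spectrum in $(-1,1)^3$. They satisfy (A.9) with $D=C\|P\|^2$ and $D=C\|P\|$, respectively.

The lower bound on the density gives $\int F_0\,dM\ge c\|P\|^2$. For $c_0$ small and $R_*$ large, (A.10) and (A.11) then give $\int F_0\,d\tilde M\ge c\|P\|^2/2$. By (A.7),
$$\int F_1\,dM=O(r\|P\|),\qquad\int F_1\,d\tilde M=\int F_0\,d\tilde M+O(r\|P\|).$$
Applying (A.10) and (A.11) to $F_1$ yields $\|P\|^2\le C(\eta+r)\|P\|$.

*Proof of (ii).* Take $x=0$. Fix a coordinate $i$, and call the other two $b$ and $l$. Choose $k_i$ to attain $\eta^*=\eta_i(3R/2)$, and choose $k_b,k_l$ to attain $\eta_b(R),\eta_l(R)$. Then $\|k_i\|\le\eta^*$ and $\|k_b\|,\|k_l\|\le\eta$.

Let $\chi$ be a real Schwartz function with spectrum in $(-3/2,3/2)$ and $|\chi(s)|\le1+9s^2/4$. Define
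$$\theta(s)=\frac{\chi(s)-\chi(0)-\chi'(0)s}{s^2}=\int_0^1(1-v)\chi''(vs)\,dv .$$
We have $\chi=\chi*\kappa$ for a fixed Schwartz function $\kappa$, so $|\chi'|+|\chi''|\le C\langle s\rangle^2$. The two expressions for $\theta$ therefore show that $|\theta|\le C$. The second shows that its spectrum lies in $(-3/2,3/2)$, and Bernstein's inequality gives $|\theta'|\le C$.

Now take
$$F(y)=w(y_b)\,w(y_l)\,\{y_i-Q_{ib}(y_b)\}\,\{y_i-Q_{il}(y_l)\}\;\theta\Big(y_i-\frac{y_b+y_l}{2}\Big). \tag{A.12}$$
On its spectrum, $|t_i|<3/2$ and $|t_b|,|t_l|\le3/4+1/8<1$. It satisfies (A.9) with $D=C$, so (A.10) applies. We examine each term.

1. *The left side.* By (A.7) and part (i), $\int F\,dM=O(r^2)$ and $\int F\,d\tilde M=O\{(\eta+r)^2\}$.

2. *A shift in $y_b$ or $y_l$ alone.* Shifting $y_b$ leaves $w(y_l)\{y_i-Q_{il}(y_l)\}$ unchanged, and this factor is $O(r\langle y_l\rangle^{-3})$ under $M$. The product of the other factors is $O(\langle y_i\rangle)=O(\langle y_l\rangle)$, uniformly in the shift. Thus $L_{\{b\}}=O(\eta r)$, and likewise $L_{\{l\}}=O(\eta r)$.

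3. *Shifts in several coordinates.* By (A.11), $L_{\{b,l\}}=O(\eta^2)$. If $i\in J$ and $|J|\ge2$, then $L_J=O(\eta\eta^*)$.

4. *A shift in $y_i$ alone.* Put $\rho=r+1/R$. All slopes at $x=0$ equal 1, so under $M$ the two expressions in braces in (A.12) and the argument of $\theta$ are all $O(\rho\langle y_b\rangle^\beta)$. After $y_i$ is increased by $s$, the value of $F$ is therefore
$$w(y_b)w(y_l)\big\{s^2\theta(s)+O\big(\rho\langle s\rangle^2\langle y_b\rangle^{2\beta}\big)\big\}.$$
Since $k_i$ annihilates $1$ and $s$,
$$L_{\{i\}}=N\int\chi\,dk_i+O(\rho\eta^*),\qquad N=\int w(y_b)w(y_l)\,dM\ge c .$$

Substituting these estimates into (A.10) gives
$$\Big|\int\chi\,dk_i\Big|\le C(\eta+r)^2+C(\eta+\rho)\eta^* .$$
By (A.4), the supremum of the left side over $\chi$ is $\eta^*$. This quantity is finite, and $C(\eta+\rho)\le1/2$ when $c_0$ is small and $R_*$ is large. Hence $\eta^*\le2C(\eta+r)^2$. The coordinate $i$ was arbitrary. ∎

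#### A.3.5 Completion of the Proof

Choose $R_0\ge R_*$ so large that $R_0^{1-\beta}\le c_0$ and $4C_*R_0^{1-\beta}\le(3/2)^{1-\beta}$. By Lemma A.2, there is a $T_0\ge3R_0/2$ such that $\eta(R_0)\le R_0^{1-\beta}$ whenever $T\ge T_0$.

If $R_0\le R\le2T/3$ and $\eta(R)\le R^{1-\beta}$, then Lemma A.3(ii) gives
$$\eta(3R/2)\le4C_*R^{2-2\beta}\le(3R/2)^{1-\beta}.$$
Iterating, we reach an $R\in(2T/3,T]$ at which both $\eta(R)\le CR^{2-2\beta}$ and $\eta(R)\le R^{1-\beta}$. The bound for the variances follows from (A.3). The bounds for $h$ and $m$ follow from Lemma A.3(i) and (A.8). ∎

### A.4 Proof of Theorem 4

We use moment matching, in the spirit of Wang et al. (2008), while keeping the oscillations smooth. Put
$$K=\lceil\log n\rceil,\qquad\Delta=K^{-d-5}/4,\qquad\omega=(C_1\log n)^{1/2},\qquad\delta=\omega^{-\beta}.$$
Let $Z$ be standard normal and independent of $\Theta$, and put $V=\cos(2\pi\Theta)+\Delta^{1/2}Z$.

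Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$, and set $c_j=E\,\mathcal T_j(V)$ for $1\le j\le K$. We have $E\,\mathcal T_j(\cos2\pi\Theta)=0$. Markov's polynomial inequality gives $|\mathcal T_j^{(2l)}|\le K^{4l}$ on $[-1,1]$. Expanding in $Z$,
$$|c_j|\le\sum_{l\ge1}\frac{(\Delta K^4/2)^l}{l!}\le\Delta K^4 .$$
It follows that
$$g(u)=1+2\sum_{j=1}^Kc_j\cos(2\pi ju)$$
is a density on $[0,1)$ with values in $[1/2,3/2]$, and that its first $d$ derivatives are bounded uniformly in $n$.

Put $\Gamma(u)=\int_0^ug$ and $q_1=\cos(2\pi\Gamma^{-1})$. Then $q_1$ has period 1 and $d+1$ uniformly bounded derivatives. Moreover,
$$E\,\mathcal T_j\{q_1(\Theta)\}=\int_0^1\cos(2\pi ju)g(u)\,du=c_j .$$
Thus $q_1(\Theta)$ and $V$ have the same first $K$ moments.

Let $v=\delta^2\Delta$, and take $\nu$ and $\epsilon$ standard normal in both of the following models.

- **Model C:** $X$ and $U$ are standard normal, and $h(x)=m(x)=x+\delta q_1(\omega x)$.
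- **Model D:** $X$ and $U$ are centered normal with variances $1/(1+v)$ and $1+v/(1+v)$, and $h(x)=m(x)=(1+v)x+\delta\cos(2\pi\omega x)$.

Both belong to $\mathcal N$ for large $n$. Let $O$ be the observed vector in Model C with the periodic term omitted, independent of $(\Theta,Z)$, and let $e=(0,1,1)$. Comparing covariances shows that the corresponding vector in Model D is distributed as $O+v^{1/2}Ze$.

By Lemma A.1, with $C_1$ large, the observed distributions in Models C and D are therefore within $n^{-2}$ of those of
$$O+\delta q_1(\Theta)e\qquad\text{and}\qquad O+\delta Ve,$$
respectively. Since the moments agree and $E|V|^K\le2^K$, the characteristic functions of these two vectors differ by at most
$$2e^{-|t|^2/2}\,(C\delta|t|)^K/K! .$$
The $L^2$ norm of this bound is at most $(C\delta)^K$, which is smaller than every power of $1/n$ because $\delta\to0$. By (A.1), the total variation distance between the two sample distributions tends to zero.

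The values of $\sigma_u^2$ differ by $v/(1+v)\asymp(\log n)^{-\beta-d-5}$. Since $d<\beta$, Le Cam's inequality completes the proof. ∎

## REFERENCES

- Butucea, C., and Matias, C. (2005), "Minimax Estimation of the Noise Level and of the Deconvolution Density in a Semiparametric Convolution Model," *Bernoulli*, 11, 309–340.
- Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. (2023), "Support and Distribution Inference From Noisy Data," arXiv:2304.09452.
- Carroll, R. J., Ruppert, D., Crainiceanu, C. M., Tosteson, T. D., and Karagas, M. R. (2004), "Nonlinear and Nonparametric Regression and Instrumental Variables," *Journal of the American Statistical Association*, 99, 736–750.
- Delaigle, A., and Hall, P. (2011), "Estimation of Observation-Error Variance in Errors-in-Variables Regression," *Statistica Sinica*, 21, 1023–1063.
- Evdokimov, K. S., and Zeleneev, A. (2024), "Nonparametric Identification and Estimation With Non-Classical Errors-in-Variables," arXiv:2403.11309.
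- Fan, J., and Truong, Y. K. (1993), "Nonparametric Regression With Errors in Variables," *The Annals of Statistics*, 21, 1900–1925.
- Gassiat, É., Le Corff, S., and Lehéricy, L. (2022), "Deconvolution With Unknown Noise Distribution Is Possible for Multivariate Signals," *The Annals of Statistics*, 50, 303–323. Erratum (2025), HAL preprint hal-04928354.
- Hu, Y., and Schennach, S. M. (2008), "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76, 195–216.
- Schennach, S. M., and Hu, Y. (2013), "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information," *Journal of the American Statistical Association*, 108, 177–186.
- Shen, Y., Gao, C., Witten, D., and Han, F. (2020), "Optimal Estimation of Variance in Nonparametric Regression With Random Design," *The Annals of Statistics*, 48, 3589–3618.
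- Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008), "Effect of Mean on Variance Function Estimation in Nonparametric Regression," *The Annals of Statistics*, 36, 646–664.
- Yalcin, I., and Amemiya, Y. (2001), "Nonlinear Factor Analysis as a Statistical Method," *Statistical Science*, 16, 275–294.
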